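\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{Tensor approximation of optimal order for Poisson problems in long domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Dirichlet problem for the Poisson equation on a cylinder $(-\ell,\ell)\times\omega$, where $\omega\subset\R^m$ is a bounded Lipschitz domain and the right-hand side is $1\otimes f$ with $f\in L^2(\omega)$. The one-term approximation of Chipot, Hackbusch, Sauter and Veit is exponentially accurate away from the ends, but does not converge on the whole cylinder. We extend it to $r$ terms and bound the energy error at distance $\delta\ge0$ from the ends by
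\[
C\,r^{-3/(4m)}\exp\big(-\pi\sqrt{3r/2}-c\,r^{1/(2m)}\delta\big)\,\|f\|_{L^2(\omega)},
\]
with constants that depend only on $\omega$.

The coefficient of $\sqrt r$ is optimal. For each fixed $\ell\ge1$, the best rank-$r$ error on the whole cylinder has the exact order $r^{-3/4}\exp(-\pi\sqrt{3r/2})$ in the worst case over $f$. More generally, we determine the rank needed for accuracy $\varepsilon$ at any distance from the ends up to $O(\log(1/\varepsilon))$ terms. The remainder is uniform in $\ell$ if $m=1$, and uniform for bounded $\ell$ if $m\ge2$.
\end{abstract}

\section{Introduction}

This paper is concerned with the solution $u_\ell$ of the Poisson equation with homogeneous Dirichlet conditions on the cylinder $\Omega_\ell=(-\ell,\ell)\times\omega$. The cross section $\omega$ is a bounded Lipschitz domain in $\R^m$, and the right-hand side is $1\otimes f$ with $f\in L^2(\omega)$. Far from the ends, $u_\ell$ is exponentially close to the solution $u_\infty$ of the Poisson problem on $\omega$; see \cite[Theorem 6.6]{Chipot}. Chipot, Hackbusch, Sauter and Veit \cite{CHSV} multiply $u_\infty$ by an explicit profile in the axial variable. They prove \cite[Lemma 2]{CHSV} that the energy error of this elementary tensor on $\Omega_{\ell-\delta}$ is $O(\e^{-\lambda_1\delta})$, where $\lambda_1^2$ is the first Dirichlet eigenvalue of $\omega$. On the whole cylinder the error is merely bounded. To reduce it, they turn to an alternating least squares iteration and to exponential sums for the discretised operator.

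Our first result is a version of their estimate for every tensor rank $r$. We keep the same family of profiles, and the remaining factors again come from problems on $\omega$ only. Theorem~\ref{thm:main} and Corollary~\ref{cor:main} give
\begin{equation}\label{eq:intro}
\|\nabla(u_\ell-u_{\ell,r})\|_{L^2(\Omega_{\ell-\delta})}\le C\,r^{-3/(4m)}\exp\big(-\pi\sqrt{3r/2}-c\,r^{1/(2m)}\delta\big)\,\|f\|_{L^2(\omega)}
\end{equation}
for all $\ell>0$ and $0\le\delta<\ell$ simultaneously. Thus the approximation converges up to the ends, uniformly in the length, and its rate of decay towards the interior grows with $r$. The construction behind \eqref{eq:intro} uses at most $\sqrt r/2$ eigenfunctions of the cross section. A variant without eigenfunctions has the error bound $C\exp(-\pi\sqrt{3r/2}-\lambda_1\delta/2)\|f\|_{L^2(\omega)}$.

Our second result concerns the best that any tensor approximation can achieve. Theorem~\ref{thm:rank} gives explicit upper and lower bounds for the rank needed to reach accuracy $\varepsilon$ on $\Omega_{\ell-\delta}$ for all $f$ in the unit ball of $L^2(\omega)$. They agree up to $O(\log(1/\varepsilon))$ if $m=1$ or if $\ell$ is bounded. For fixed $\ell\ge1$ and $\delta=0$, it follows that the worst-case error of best rank-$r$ approximation lies between two constant multiples of $r^{-3/4}\exp(-\pi\sqrt{3r/2})$. For fixed $\delta>0$, the rank needed uniformly in $\ell$ is $O(\log(1/\varepsilon))$ if $\omega$ is an interval, but has the exact order $\log(1/\varepsilon)\log\log(1/\varepsilon)$ if $\omega$ is a rectangle.

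Upper bounds of the type $\exp(-c\sqrt r)$ are well known. The closest one is due to Dahmen, DeVore, Grasedyck and S\"uli \cite{DDGS}. Their estimates for exponential sums yield an energy error $O(\e^{-\pi\sqrt r/2}\|F\|_{L^2(\Omega_\ell)})$ for a general elementary tensor $F$ as right-hand side. For $F=1\otimes f$ this bound grows like $\sqrt\ell$, and it asks for asymptotically six times as many terms as \eqref{eq:intro}. Root-exponential decay for operator Lyapunov equations is proved in \cite{GK,Opmeer}, and two-sided eigenvalue bounds for Gramians of the heat equation in \cite{LZ}. For matrix equations, singular values are controlled by Zolotarev numbers \cite{BT}; in our setting these bounds deteriorate as the mesh is refined. To our knowledge, the exact order in the energy norm and the joint dependence on $r$, $\ell$ and $\delta$ have not been obtained before.

Several tools are borrowed. The interpolation formula in Section~\ref{sec:interp} is the one behind the ADI iteration and the skeleton approximation of $1/(x+y)$; see \cite{Beckermann,BT,Oseledets}. Lemma~\ref{lem:nodes} is a truncated and complex version of the estimates of Newman \cite{Newman} and Ganelius \cite{Ganelius} for Blaschke products. The square of $\exp(-\pi\sqrt{3r/2})$ is the rate of best rational approximation of $x^{3/2}$ on $[0,1]$ \cite{Stahl}, and rational approximation was used to resolve boundary layers in \cite{IDK}. The gain that a discrete spectrum brings to ADI was studied in \cite{BG}. Our lower bound starts from the classical formula for the inverse of a Cauchy matrix.

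Section~\ref{sec:setting} introduces the notation and reduces the problem to one dimension. The multi-term approximation is derived and analysed in Section~\ref{sec:approx}. Section~\ref{sec:rank} contains the two-sided rank bounds and their consequences. The last section summarises the results and says what is left open.

\section{Setting}\label{sec:setting}

Let $\omega\subset\R^m$, $m\ge1$, be a bounded Lipschitz domain. For $\ell>0$ put $I_\ell:=(-\ell,\ell)$ and $\Omega_\ell:=I_\ell\times\omega$. Given $f\in L^2(\omega)$, let $u_\ell\in H_0^1(\Omega_\ell)$ be the weak solution of
\[
-\Delta u_\ell=1\otimes f\quad\text{in }\Omega_\ell .
\]
We write $\|\cdot\|_{2,D}$ for the norm of $L^2(D)$. A \emph{tensor of rank at most $r$} is a function $\sum_{j=1}^r p_j\otimes q_j$ with $p_j\in H_0^1(I_\ell)$ and $q_j\in H_0^1(\omega)$. The letters $c,C$ denote positive constants which may change from line to line. They are absolute throughout Section~\ref{sec:approx}, except in Corollary~\ref{cor:main}.

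Let $A$ be the Dirichlet realisation of $-\Delta'$ on $\omega$. Its eigenvalues are $\lambda_1^2\le\lambda_2^2\le\dots$ with $\lambda_i>0$, and $w_i$ are corresponding orthonormal eigenfunctions. We set $f_i:=(f,w_i)_{2,\omega}$ and $u_\infty:=A^{-1}f$. Let $T$ be the Dirichlet realisation of $-d^2/dx^2$ on $I_\ell$. For $s>0$ define
\[
\chi_s(x):=\frac{\cosh(sx)}{\cosh(s\ell)},\qquad \psi_\ell(s,\cdot):=1-\chi_s,\qquad \varphi_s:=s^{-2}\psi_\ell(s,\cdot)=(T+s^2)^{-1}1 .
\]
The approximation in \cite[Lemma 2]{CHSV} is $\psi_\ell(\lambda_\infty,\cdot)\otimes u_\infty$, where $\lambda_\infty^2$ is the Rayleigh quotient of $u_\infty$. As in that paper, we expand in the $w_i$. With
\[
\|p\|_{s,\delta}^2:=\int_{I_{\ell-\delta}}\big((p')^2+s^2p^2\big)
\]
we have
\begin{equation}\label{eq:exp}
u_\ell=\sum_i f_i\,\varphi_{\lambda_i}\otimes w_i,\qquad
\Big\|\nabla\sum_i v_i\otimes w_i\Big\|_{2,\Omega_{\ell-\delta}}^2=\sum_i\|v_i\|_{\lambda_i,\delta}^2 .
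\end{equation}

The even eigenfunctions of $T$ are $\ell^{-1/2}\cos(\xi_kx)$ with $\xi_k:=(k-\frac12)\pi/\ell$, $k\ge1$. The squared coefficients of the function $1$ are $4/(\ell\xi_k^2)$. Hence, for bounded $h$ with $h(\sigma)=O(1/\sigma)$ at infinity, and for nonincreasing $H\ge0$,
\begin{equation}\label{eq:fourier}
\|h(T)1\|_{s,0}^2=\frac4\ell\sum_k\frac{\xi_k^2+s^2}{\xi_k^2}\,h(\xi_k^2)^2,\qquad
\frac4\ell\sum_kH(\xi_k)\le\frac8\pi\int_0^\infty H .
\end{equation}
The inequality follows by integrating over the disjoint intervals $[\xi_k-\pi/(2\ell),\xi_k]$.

We need two facts on the spectrum of $A$. Enclosing $\omega$ in a cube shows that
\begin{equation}\label{eq:weyl}
N(\Lambda):=\#\{i:\lambda_i<\Lambda\}\le C_\omega\Lambda^m\qquad(\Lambda>0).
\end{equation}
For the lower bounds we say that $\omega$ has \emph{gap exponent} $\gamma\ge1$ if there is a $\Gamma>0$ such that
\begin{equation}\label{eq:gap}
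[s,\,s+\Gamma s^{1-\gamma}]\ \text{ contains some }\lambda_i\qquad\text{for every }s\ge1 .
\end{equation}

\begin{lemma}\label{lem:gap}
Every cross section has gap exponent $1$. A product $\omega=\omega_1\times\omega_2$ of two bounded Lipschitz domains has gap exponent $3/2$.
\end{lemma}

\begin{proof}
Fix $0\ne\phi\in C_c^\infty(\omega)$ and a unit vector $\nu\in\R^m$. For $s\ge1$, the function $v=\e^{\ii s\nu\cdot x'}\phi$ satisfies $\|(A-s^2)v\|_{2,\omega}\le Cs\|v\|_{2,\omega}$. Hence $|\lambda_i^2-s^2|\le Cs$ for some $i$, and so $|\lambda_i-s|\le C$. Applying this at $s+C$ gives the first claim.

For a product it suffices to consider large $s$. By the first claim, $\omega_1$ has an eigenvalue $\alpha^2$ with $s-C\le\alpha\le s-1$. Then $t:=(s^2-\alpha^2)^{1/2}\in[1,C\sqrt s]$, and $\omega_2$ has an eigenvalue $\beta^2$ with $t\le\beta\le t+C$. The eigenvalue $\alpha^2+\beta^2$ of $\omega$ lies in $[s^2,s^2+C\sqrt s]$.
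\end{proof}

\section{Numerical Approximation}\label{sec:approx}

By \eqref{eq:exp}, it is enough to approximate all the profiles $\varphi_s$ by linear combinations of a few of them. We first express the error through a rational function, and then choose that function.

\subsection{Interpolation of the profiles}\label{sec:interp}

Let $R=P/Q$, where $P,Q$ are coprime real polynomials with $\deg Q\le\deg P$. Assume that all zeros of $P$ are simple and positive, and denote them by $a_j^2$ with $a_j>0$. The functions
\begin{equation}\label{eq:cj}
c_j(\lambda):=\frac{R(\lambda)}{(\lambda-a_j^2)R'(a_j^2)}
\end{equation}
are rational with denominator $Q$. If $Q(s^2)\ne0$, a comparison of residues in $\sigma$ gives
\[
h_s(\sigma):=\frac{R(s^2)}{R(-\sigma)(\sigma+s^2)}=\frac1{\sigma+s^2}-\sum_j\frac{c_j(s^2)}{\sigma+a_j^2}.
\]
(If $s$ is one of the $a_j$, both sides vanish.) Therefore
\[
e_s:=\varphi_s-\sum_jc_j(s^2)\varphi_{a_j}=h_s(T)1 .
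\]

\begin{lemma}\label{lem:interp}
Let $s,\eta>0$. Assume that $|R(s^2)|\le\eta s^{3/4}$ and that
\begin{equation}\label{eq:Rline}
|1/R(z^2)|\le\eta|z|^{3/4}
\end{equation}
for $\operatorname{Re}z=0$. Then $\|e_s\|_{s,0}\le C\eta^2$. If \eqref{eq:Rline} also holds for $\operatorname{Re}z=\kappa$, where $0<\kappa<\min_ja_j$ and $\kappa\le s/2$, then
\[
\|e_s\|_{s,\delta}\le C\eta^2\e^{-\kappa\delta}\qquad(0\le\delta<\ell).
\]
\end{lemma}

\begin{proof}
From \eqref{eq:fourier} we get
\[
\|e_s\|_{s,0}^2\le\eta^4s^{3/2}\,\frac4\ell\sum_k\frac{\xi_k^{-1/2}}{\xi_k^2+s^2}\le\frac8\pi\eta^4s^{3/2}\int_0^\infty\frac{\xi^{-1/2}\,d\xi}{\xi^2+s^2}=C\eta^4 .
\]
This proves the first claim, and also the second one if $\kappa\ell\le1/2$.

Let $\kappa\ell>1/2$. We use the method of images. Put
\[
k(y):=\operatorname{sgn}(y)\Big(s^{-2}\e^{-s|y|}-\sum_jc_j(s^2)a_j^{-2}\e^{-a_j|y|}\Big),\qquad y\in\R .
\]
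Taking $z=0$ in \eqref{eq:Rline} gives $k(0+)=h_s(0)=0$, so that $k\in H^1(\R)$. Expanding $1/\cosh$ in a geometric series, and using $h_s(0)=0$ again, we find
\[
e_s(x)=-\sum_{i\ge0}(-1)^i\big[k((2i+1)\ell-x)+k((2i+1)\ell+x)\big].
\]
For $x\in I_{\ell-\delta}$ both arguments in the $i$-th term exceed $2i\ell+\delta$. Hence
\[
\|e_s\|_{s,\delta}\le\frac{2\e^{-\kappa\delta}}{1-\e^{-2\kappa\ell}}\,\mathcal I^{1/2},\qquad \mathcal I:=\int_\R\e^{2\kappa y}\big((k')^2+s^2k^2\big)\,dy .
\]
For $|\operatorname{Re}z|<a$ one has $\int_\R\operatorname{sgn}(y)a^{-2}\e^{-a|y|+zy}dy=\frac2z\big(\frac1{a^2-z^2}-\frac1{a^2}\big)$. It follows that $\int_\R k(y)\e^{zy}dy=2h_s(-z^2)/z$ for $z=\kappa+\ii\xi$. On this line $|s+z|^2\ge s^2+|z|^2$ and $|s-z|^2\ge(s^2+|z|^2)/5$. Plancherel's theorem now yields
\[
\mathcal I=\frac2\pi\int_\R\frac{|z|^2+s^2}{|z|^2}\,\frac{R(s^2)^2\,d\xi}{|R(z^2)|^2|s^2-z^2|^2}
\le C\eta^4s^{3/2}\int_\R\frac{|\xi|^{-1/2}\,d\xi}{\xi^2+s^2}=C\eta^4 . \qedhere
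\]
\end{proof}

\subsection{The choice of the nodes}

Both our upper and our lower bounds involve the function
\[
g(x):=\log\coth(|x|/2)=2\sum_{k\text{ odd}}\frac{\e^{-k|x|}}k .
\]
On $(0,\infty)$ it is convex and decreasing, with $g'=-1/\sinh$. For $x,y>0$,
\begin{equation}\label{eq:g}
g(x)\ge\max\{2\e^{-x},\log(2/x)\},\qquad g(x+y)\le\e^{-y}g(x),\qquad\int_\R g=\frac{\pi^2}2 .
\end{equation}
Let $\Sigma:=\{t\in\mathbb C:\ |t|\ge1,\ |\arg t|\le\min(1,3|t|^{-1/2})\}$.

\begin{lemma}\label{lem:nodes}
Let $M\ge1$ and $0\le U\le\infty$. There are at most
\[
\frac2{\pi^2}\int_0^U\Big(M-\frac38v\Big)_+dv+CM
\]
distinct numbers $t_j\ge1$ such that $B(t):=\prod_j\frac{t-t_j}{t+t_j}$ satisfies
\begin{equation}\label{eq:B}
|B(t)|\le\e^{2-M}|t|^{3/8}\qquad\text{for }t\in\Sigma,\ |t|\le\e^U .
\end{equation}
\end{lemma}

\begin{proof}
Put $\rho(v):=\frac2{\pi^2}(M-\frac38v)$, and let $J$ be the least positive integer with $J\ge\min(U,8M/3)$. Let $K$ be an absolute constant which is fixed below. For $0\le k<J$, divide $[k,k+1]$ into
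\[
n_k:=\big\lceil\rho(k)_++KM\e^{-k/4}+KM\mathbf 1_{\{k=J-1\}}\big\rceil
\]
cells of equal length. Let $v_j$ be the endpoints of all cells and $t_j:=\e^{v_j}$. Their number is $1+\sum_kn_k$. It obeys the stated bound because $\rho$ is decreasing and $J-1\le\min(U,8M/3)$.

If $\e^J<|t|\le\e^U$, then $J\ge8M/3$ and \eqref{eq:B} follows from $|B(t)|\le1$. So let $t=\e^{\tau+\ii\vartheta}\in\Sigma$ with $0\le\tau\le J$ and $B(t)\neq0$. In the hyperbolic metric $|dt|/\operatorname{Re}t$ of the right half-plane, $|t-t_j|/|t+t_j|=\tanh(\frac12\dist(t,t_j))$. The distance from $\e^\tau$ to $t_j$ is $|\tau-v_j|$. The distance from $t$ to $\e^\tau$ is at most $|\vartheta|/\cos1\le d:=2|\vartheta|$, and $d\le\min(2,6\e^{-\tau/2})$. Thus
\[
-\log|B(t)|\ge\sum_jG(\tau-v_j),\qquad G(x):=g(|x|+d).
\]

We compare this sum with an integral. On a cell which does not contain $\tau$ in its interior, the function $v\mapsto G(\tau-v)$ is convex. Its mean is therefore at most the average of its two endpoint values. Suppose that a cell of length $h$ contains $\tau$ in its interior. Both endpoint values are then at least $g(h+d)$. Since $|g'(x)|\le1/x$, we have $G(\tau-v)\le g(h+d)+\log(h/|\tau-v|)$ on this cell, and the last term has mean at most $1+\log2<2$. Summation over all cells gives
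\begin{equation}\label{eq:trap}
\sum_jG(\tau-v_j)+2\ge\int_0^JG(\tau-v)\Big(\rho(v)+KM\e^{-v/4}+KM\mathbf 1_{[J-1,J]}(v)\Big)dv .
\end{equation}
As $G$ is even and $\rho$ is affine, and as $\int_0^dg\le C\sqrt d$,
\[
\int_\R G(\tau-v)\rho(v)\,dv=\rho(\tau)\Big(\frac{\pi^2}2-2\int_0^dg\Big)\ge M-\frac38\tau-CM\e^{-\tau/4}.
\]
By \eqref{eq:g}, the parts $v<0$ and $v>J$ of this integral are at most $CM\e^{-\tau}$ and $CM\e^{-(J-\tau)}$, respectively. On the other hand $G(x)\ge2\e^{-2-|x|}$. Hence the two terms with $K$ in \eqref{eq:trap} contribute at least $cKM(\e^{-\tau/4}+\e^{-(J-\tau)})$. For $K$ large enough, the right-hand side of \eqref{eq:trap} is therefore at least $M-\frac38\tau$, which is \eqref{eq:B}.
\end{proof}

\subsection{A multi-term approximation}\label{sec:method}

Fix $\Lambda>0$ and an integer $n\ge1$. For $U=\infty$, the number of nodes in Lemma~\ref{lem:nodes}, increased by one, is at most $8M^2/(3\pi^2)+C_0M$ with an absolute constant $C_0$. We choose
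\[
M:=\pi\sqrt{3n/8}-C_1,\qquad C_1:=\max\{1,3\pi^2C_0/16\}.
\]
If $M\ge1$, the lemma provides a product $B$ with at most $n-1$ factors. If $M<1$ we take $B:=1$, for which \eqref{eq:B} is trivial. Define
\begin{equation}\label{eq:R}
R(\lambda):=\Big(1-\frac{a_0^2}\lambda\Big)\,B\Big(\frac{4\lambda}{\Lambda^2}-3\Big),\qquad a_0:=\frac34\Lambda .
\end{equation}
The zeros of $R$ are $a_0^2$ and $a_j^2=\Lambda^2(3+t_j)/4\ge\Lambda^2$. Its poles are $0$ and $\Lambda^2(3-t_j)/4\le\Lambda^2/2$. With $c_j$ from \eqref{eq:cj}, $f_\Lambda:=\sum_{\lambda_i\ge\Lambda}f_iw_i$ and $r:=N(\Lambda)+n$, we set
\begin{equation}\label{eq:ur}
u_{\ell,r}:=\sum_{\lambda_i<\Lambda}\frac{f_i}{\lambda_i^2}\,\psi_\ell(\lambda_i,\cdot)\otimes w_i+\sum_j\frac1{a_j^2}\,\psi_\ell(a_j,\cdot)\otimes c_j(A)f_\Lambda .
\end{equation}
This is a tensor of rank at most $r$.

\begin{remark}
The $c_j$ are proper rational functions with a common denominator of degree at most $n$. All $c_j(A)f_\Lambda$ are thus obtained from at most $n$ problems of the form $(-\Delta'-p)q=\tilde f$ on $\omega$, one for each pole $p$. These problems are coercive on the span of the $w_i$ with $\lambda_i\ge\Lambda$. They do not involve $\ell$, so they are solved once for all lengths. For $\Lambda=\lambda_1$ no eigenfunction is needed. If in addition $n=1$, then \eqref{eq:ur} reduces to $\psi_\ell(a_0,\cdot)\otimes u_\infty$, which is the approximation of \cite{CHSV} with $a_0$ in place of $\lambda_\infty$.
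\end{remark}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $\Lambda>0$, $n\ge1$, $f\in L^2(\omega)$ and $0\le\delta<\ell$, the tensor \eqref{eq:ur} of rank at most $r=N(\Lambda)+n$ satisfies
\[
\|\nabla(u_\ell-u_{\ell,r})\|_{2,\Omega_{\ell-\delta}}\le C\Lambda^{-3/2}\exp\Big(-\pi\sqrt{3n/2}-\frac{\Lambda\delta}2\Big)\|f\|_{2,\omega}.
\]
\end{theorem}

\begin{proof}
We verify the assumptions of Lemma~\ref{lem:interp} for $s\ge\Lambda$, with $\kappa=\Lambda/2$ and
\begin{equation}\label{eq:eta}
\eta=C\e^{-M}\Lambda^{-3/4}.
\end{equation}
Since $1\le4s^2/\Lambda^2-3\le4s^2/\Lambda^2$, the bound $|R(s^2)|\le\eta s^{3/4}$ follows from \eqref{eq:B}. Next, $1/B(t)=B(-t)$ implies
\[
\frac1{R(z^2)}=\frac{z^2}{z^2-a_0^2}\,B(t),\qquad t:=3-\frac{4z^2}{\Lambda^2}.
\]
For $z=\ii\xi$ the number $t=3+4\xi^2/\Lambda^2$ belongs to $\Sigma$, and
\[
|1/R(z^2)|\le C\min\{1,\xi^2/\Lambda^2\}\,\e^{-M}(1+|\xi|/\Lambda)^{3/4}\le\eta|\xi|^{3/4}.
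\]
For $z=\Lambda(\frac12+\ii y)$ we have $t=2+4y^2-4\ii y$. Here $2\le|t|\le2(2+4y^2)$ and
\[
|\arg t|\le\frac{4|y|}{2+4y^2}\le\min\{1,2(2+4y^2)^{-1/2}\},
\]
so that $t\in\Sigma$. Moreover $|t|\le16|z|^2/\Lambda^2$ and $|z^2-a_0^2|\ge|z|^2/2$. This gives \eqref{eq:Rline} on the line $\operatorname{Re}z=\Lambda/2$.

Lemma~\ref{lem:interp} now shows that $\|e_s\|_{s,\delta}\le C\Lambda^{-3/2}\e^{-2M-\Lambda\delta/2}$ for all $s\ge\Lambda$. Since $u_\ell-u_{\ell,r}=\sum_{\lambda_i\ge\Lambda}f_i\,e_{\lambda_i}\otimes w_i$ and $2M=\pi\sqrt{3n/2}-2C_1$, the assertion follows from \eqref{eq:exp}.
\end{proof}

The choice $\Lambda=2\lambda_1$ reproduces the factor $\e^{-\lambda_1\delta}$ of \cite[Lemma 2]{CHSV}, now multiplied by $\exp(-\pi\sqrt{3n/2})$. One can also let $\Lambda$ grow with the rank.

\begin{corollary}\label{cor:main}
For $r\ge1$ let $\Lambda:=(\sqrt r/(2C_\omega))^{1/m}$ and $n:=r-N(\Lambda)$. Then \eqref{eq:intro} holds for all $f\in L^2(\omega)$ and $0\le\delta<\ell$, with constants $c,C$ that depend only on $\omega$.
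\end{corollary}

\begin{proof}
By \eqref{eq:weyl}, $N(\Lambda)\le\sqrt r/2$. Hence $n\ge1$ and $\sqrt n\ge n/\sqrt r\ge\sqrt r-1/2$.
\end{proof}

\section{Optimal Tensor Ranks}\label{sec:rank}

We now allow arbitrary tensors, whose factors may depend on $f$, $\ell$ and $\delta$ in any way. Define
\[
E_r(\ell,\delta):=\sup_{\|f\|_{2,\omega}\le1}\ \inf_{\operatorname{rank}v\le r}\|\nabla(u_\ell-v)\|_{2,\Omega_{\ell-\delta}},\qquad
\rk(\varepsilon,\ell,\delta):=\min\{r\ge0:E_r(\ell,\delta)\le\varepsilon\}.
\]
Throughout this section $L:=\log(1/\varepsilon)\ge1$. For $\gamma\ge1$ let
\[
\Phi_\gamma:=\frac1{\pi^2}\int_{\sigma_\gamma}^{L/\delta}(2L-3\log s)_+\,\frac{ds}s,\qquad \sigma_\gamma:=\max\{L^{1/\gamma},L/\ell\}\ge1.
\]
Here $L/0:=\infty$, and the integral is zero if $L/\delta\le\sigma_\gamma$.

\begin{theorem}\label{thm:rank}
Let $\omega\subset\R^m$ have gap exponent $\gamma$; the value $\gamma=1$ is always admissible. There is a constant $C=C(\omega,\gamma)$ such that
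\[
\Phi_\gamma-CL\le\rk(\varepsilon,\ell,\delta)\le\Phi_m+CL
\]
for all $0<\varepsilon\le1/\e$ and $0\le\delta<\ell$.
\end{theorem}

For $m=1$ the two bounds have the same main term. For any $m$ we have $\sigma_1/\sigma_m\le\max\{1,\ell\}$, and therefore $0\le\Phi_m-\Phi_1\le2\pi^{-2}L\log^+\ell$. So the theorem also determines the rank up to $O(L)$ whenever $\ell$ is bounded.

\subsection{Proof of the upper bound}

We construct a space $W\subset H_0^1(I_\ell)$ with $\dim W\le\Phi_m+CL$, and functions $p_i\in W$ with
\[
\|\varphi_{\lambda_i}-p_i\|_{\lambda_i,\delta}\le\varepsilon,\qquad\sup_i\|p_i\|_{\lambda_i,0}<\infty .
\]
Then $\sum_if_i\,p_i\otimes w_i$ is a tensor of rank at most $\dim W$, and its error is at most $\varepsilon\|f\|_{2,\omega}$ by \eqref{eq:exp}. Put $\Lambda:=\sigma_m$ and $S:=\max\{\Lambda,2L/\delta\}$. The space $W$ is the sum of three spaces, one for each range of $s=\lambda_i$. In the first two ranges the approximation holds in $\|\cdot\|_{s,0}$, so the boundedness of the $p_i$ follows from $\|\varphi_s\|_{s,0}^2\le2\ell/s^2$.

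\emph{The range $s<\Lambda$.} If $\Lambda=L^{1/m}$, we include all $\varphi_{\lambda_i}$ with $\lambda_i<\Lambda$. By \eqref{eq:weyl} there are $O(L)$ of them. If $\Lambda=L/\ell$, we include the $O(L)$ functions $\cos(\xi_kx)$ with $\xi_k<2\Lambda$, together with $T^{-j}1$ for $1\le j\le q:=\lceil L\rceil+1$. We use
\[
\frac1{\sigma+s^2}-\sum_{j=1}^q\frac{(-s^2)^{j-1}}{\sigma^j}=\frac{(-s^2/\sigma)^q}{\sigma+s^2}
\]
and correct the modes with $\xi_k<2\Lambda$ exactly. By \eqref{eq:fourier}, the squared error is at most
\[
16^{-q}\,\frac4\ell\sum_k\max\{\xi_k,\Lambda\}^{-4}\le4\cdot16^{-q}\Lambda^{-3}\le\varepsilon^2 .
\]

\emph{The range $\Lambda\le s\le S$.} Let $M\ge1$. Define $R$ by \eqref{eq:R}, but now with $B$ from Lemma~\ref{lem:nodes} for $U=\log(7S^2/\Lambda^2)$. The proof of Theorem~\ref{thm:main} shows, with $\eta$ as in \eqref{eq:eta}, that
\begin{equation}\label{eq:band}
|R(s^2)|\le\eta s^{3/4}\quad(\Lambda\le s\le S),\qquad|1/R(-\xi^2)|\le\eta\xi^{3/4}\quad(0\le\xi\le S).
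\end{equation}
If $S<\infty$, we multiply $R$ by
\[
Z(\lambda):=\prod_{k=1}^{\lceil2M\rceil}(1-\lambda/\zeta_k),
\]
where the $\zeta_k\in[S^2/2,S^2]$ are distinct and are neither zeros nor poles of $R$. We have $|Z|\le1$ on $[0,S^2]$ and $Z\ge1$ on $(-\infty,0]$, so \eqref{eq:band} remains valid for $RZ$. For $\xi\ge S$ we have $Z(-\xi^2)\ge\e^M$ and $|1/R(-\xi^2)|\le1$. Hence $RZ$ satisfies the second bound in \eqref{eq:band} for all $\xi\ge0$.

In both cases, Lemma~\ref{lem:interp} approximates each $\varphi_s$ in this range with error at most $C_2\Lambda^{-3/2}\e^{-2M}$, where $C_2\ge1$ is absolute. The approximations lie in a space of dimension at most
\[
\frac1{\pi^2}\int_\Lambda^{\sqrt7S}\Big(4M-3\log\frac s\Lambda\Big)_+\frac{ds}s+CM .
\]
We choose $M:=\max\{1,\frac12(L+\log C_2)-\frac34\log\Lambda\}$, so that the error is at most $\varepsilon$ and $M\le CL$. If $M=1$, the dimension is bounded. Otherwise the integrand is $(2L+2\log C_2-3\log s)_+$. Removing the term $2\log C_2$ and replacing the upper limit by $L/\delta$ each change the integral by $O(L)$. The dimension is thus at most $\Phi_m+CL$.

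\emph{The range $s>S$.} This occurs only for $\delta>0$. We include one function $\theta\in H_0^1(I_\ell)$ with $\theta=1$ on $I_{\ell-\delta}$ and approximate $\varphi_s$ by $s^{-2}\theta$. These functions are bounded in $\|\cdot\|_{s,0}$, and
\[
\|\varphi_s-s^{-2}\theta\|_{s,\delta}^2=\frac{\sinh(2s(\ell-\delta))}{s^3\cosh^2(s\ell)}\le2\e^{-2s\delta}\le2\e^{-4L}\le\varepsilon^2 .
\]
This completes the proof of the upper bound.\qed

\subsection{Proof of the lower bound}

We select about $\Phi_\gamma$ eigenvalues whose profiles are quantitatively linearly independent, and spread $f$ over the corresponding eigenfunctions. Two large constants will be fixed on the way: $K\ge3\max\{1,\Gamma\}$, which depends only on $\Gamma$ from \eqref{eq:gap}, and an absolute constant $b\ge0$. In Steps 2--4 the constants $c,C$ are absolute.

\emph{Step 1: the eigenvalues.} Put
\[
\rho(\tau):=\frac{2L-b-3\tau}{\pi^2},\qquad\tau_-:=\log(K\sigma_\gamma)>0,
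\]
and let $\tau_+$ be the unique solution of $\rho(\tau_+)=\max\{1,\delta\e^{\tau_+}\}$. Write $\rho_\pm:=\rho(\tau_\pm)$ and $D:=\tau_+-\tau_-$. Let $n:=\lfloor\int_{\tau_-}^{\tau_+}\rho\rfloor$ if $D>0$, and $n:=0$ otherwise. We claim that
\begin{equation}\label{eq:count}
n\ge\Phi_\gamma-C(K,b)L .
\end{equation}
In the variable $\tau=\log s$, the integrand of $\Phi_\gamma$ is the positive part of $\rho+b/\pi^2$, and it is at most $L$. The part $\tau\le\tau_-$ contributes at most $L\log K$. The part $\tau_-\le\tau\le\tau_+$ contributes at most $n+1+bL$, since $\tau_+\le2L/3$. If $\rho_+=1$, the part $\tau\ge\tau_+$ is bounded in terms of $b$. Otherwise $\rho_+=\delta\e^{\tau_+}>1$, and this part is at most $(\rho_++b)\log^+(L/\rho_+)\le(1+b)L$. This proves \eqref{eq:count}.

We may now assume $n\ge1$. Then
\begin{equation}\label{eq:sizes}
1\le\rho_+\le\rho_-\le L,\qquad D\le\min\{L,4\rho_-\},\qquad n\le4\rho_-^2 .
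\end{equation}
Starting from $\tau_-$, choose consecutive intervals $J_1,\dots,J_n\subset[\tau_-,\tau_+]$ with $\int_{J_j}\rho=1$. Let $h_j$ be their lengths and $\tau_j:=\int_{J_j}\tau\rho(\tau)\,d\tau$ their centroids. We have $1/\rho_-\le h_j\le1$, and $\rho$ varies on $J_j$ by a factor of at most $4/3$. Hence $\tau_j$ has distance at least $3h_j/8$ from both ends of $J_j$, and
\begin{equation}\label{eq:sep}
|\tau_j-\tau_k|\ge\frac{3|j-k|}{4\rho_-}.
\end{equation}
By \eqref{eq:gap} and $\e^{\gamma\tau_-}\ge KL$, there are $s_j=\lambda_{i_j}$ with
\begin{equation}\label{eq:pert}
0\le\log s_j-\tau_j\le\Gamma\e^{-\gamma\tau_j}\le\eta_j:=\frac\Gamma{KL}\,\e^{-(\tau_j-\tau_-)}\le\frac1{3\rho_-}.
\end{equation}
In particular the $s_j$ are distinct.

\emph{Step 2: a bound for the Blaschke products.} We show that $B_j:=\prod_{k\ne j}\frac{s_j-s_k}{s_j+s_k}$ satisfies
\begin{equation}\label{eq:Bj}
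|B_j|\ge c\,h_j^{-1}\e^{b/2-L}s_j^{3/2}\e^{\delta s_j}.
\end{equation}
Note that $-\log|B_j|=\sum_{k\ne j}g(\log s_j-\log s_k)$. We first estimate this sum with $\tau_k$ in place of $\log s_k$. Jensen's inequality gives $g(\tau_j-\tau_k)\le\int_{J_k}g(\tau_j-v)\rho(v)\,dv$ for $k\ne j$. The corresponding integral over $J_j$ is at least $g(h_j)\ge-\log h_j$. Therefore
\[
\sum_{k\ne j}g(\tau_j-\tau_k)\le\log h_j+\int_{\tau_-}^{\tau_+}g(\tau_j-v)\rho(v)\,dv .
\]
The integral over the whole line equals $\frac{\pi^2}2\rho(\tau_j)$. By \eqref{eq:g}, the integral over $v<\tau_-$ is at least $2\rho_-\e^{-(\tau_j-\tau_-)}$. The integral over $v>\tau_+$ is at least
\[
2\rho_+\e^{-(\tau_+-\tau_j)}-\frac3{\pi^2}\int_0^\infty xg(x)\,dx\ge2\rho_+\e^{-(\tau_+-\tau_j)}-1 .
\]
Consequently
\begin{equation}\label{eq:ideal}
\sum_{k\ne j}g(\tau_j-\tau_k)\le\log h_j+L-\frac b2-\frac32\tau_j+1-2\rho_-\e^{-(\tau_j-\tau_-)}-2\rho_+\e^{-(\tau_+-\tau_j)} .
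\end{equation}

The two negative terms at the end will absorb the perturbation \eqref{eq:pert} and the factor $\e^{\delta s_j}$. Let $k\ne j$, $x:=|\tau_j-\tau_k|$ and $\bar\eta:=\max\{\eta_j,\eta_k\}$. Then $\bar\eta\le\min\{x/2,1/3\}$ and $\bar\eta\le\eta_j\e^x$. Hence
\[
g(\log s_j-\log s_k)-g(x)\le\frac{\bar\eta}{\sinh(x-\bar\eta)}\le C\bar\eta\,\e^{-x}\Big(1+\frac1x\Big)\le C\eta_j\Big(1+\frac1x\Big).
\]
By \eqref{eq:sizes} and \eqref{eq:sep}, the sum of these increments over $k$ is at most
\[
C\eta_j\big(n+\rho_-\log(n+1)\big)\le C\eta_j\rho_-^2\le\frac{C\Gamma}K\,\rho_-\e^{-(\tau_j-\tau_-)}.
\]
We fix $K$ so that $C\Gamma/K\le2$. Finally, $s_j\le\e^{\tau_j+1/3}$ and $\delta\e^{\tau_+}\le\rho_+$ give $\delta s_j\le2\rho_+\e^{-(\tau_+-\tau_j)}$. Together with \eqref{eq:ideal}, this proves \eqref{eq:Bj}.

\emph{Step 3: a Gram matrix.} Let $\mu_j:=h_j/D$, so that $\sum_j\mu_j\le1$. In $L^2(0,\infty)$ consider
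\[
x_j(y):=\frac{\sqrt{\mu_j}\,\e^{-s_j(\delta+y)}}{s_j(1+\e^{-2s_j\ell})}.
\]
Their Gram matrix is $\mathbf G=(d_jd_k\,\mathcal C_{jk})$, where
\[
\mathcal C_{jk}:=\frac{2\sqrt{s_js_k}}{s_j+s_k},\qquad d_j:=\|x_j\|\ge c\sqrt{\mu_j}\,s_j^{-3/2}\e^{-\delta s_j}.
\]
Cauchy's inversion formula reads $(\mathcal C^{-1})_{jk}=\mathcal C_{jk}/(B_jB_k)$. Since $\mathcal C_{jk}\le C\e^{-|\tau_j-\tau_k|/2}$, we obtain from \eqref{eq:Bj} that
\[
|(\mathbf G^{-1})_{jk}|\le CD\,\e^{2L-b}\sqrt{h_jh_k}\;\e^{-|\tau_j-\tau_k|/2}.
\]
We have $\sum_kh_k\e^{-|\tau_j-\tau_k|/2}\le C$, because the $J_k$ are disjoint and have length at most one. Schur's test with the vector $(\sqrt{h_k})_k$ gives $\|\mathbf G^{-1}\|\le CD\e^{2L-b}$. As $D\le L$, all eigenvalues of $\mathbf G$ are at least $c\,\e^b\varepsilon^2/L$. We fix $b$ so that $c\,\e^b\ge9$. By the Eckart--Young theorem, every subspace $V\subset L^2(0,\infty)$ with $\dim V\le n-\lceil L\rceil$ satisfies
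\begin{equation}\label{eq:EY}
\sum_j\dist(x_j,V)^2\ge9\varepsilon^2 .
\end{equation}

\emph{Step 4: the right-hand side.} Take $f:=\sum_j\sqrt{\mu_j}\,w_{i_j}$, so that $\|f\|_{2,\omega}\le1$. Let $v=\sum_{k=1}^rp_k\otimes q_k$ with $r\le n-\lceil L\rceil-1$. For a function $p$ on $I_\ell$, let $\hat p(y):=p(\ell-\delta-y)$ for $0<y<\ell-\delta$ and $\hat p(y):=0$ for $y\ge\ell-\delta$. Put
\[
V:=\operatorname{span}\{\hat1,\hat p_1,\dots,\hat p_r\},\qquad X_j:=\sqrt{\mu_j}\,s_j^{-1}\hat\chi_{s_j}.
\]
We drop the axial derivative in \eqref{eq:exp} and recall that $\varphi_s=s^{-2}(1-\chi_s)$. This gives
\[
\|\nabla(u_\ell-v)\|_{2,\Omega_{\ell-\delta}}^2\ge\sum_j\dist(X_j,V)^2 .
\]
For $0<y<\ell-\delta$ we have $\hat\chi_s(y)=(\e^{-s(\delta+y)}+\e^{-s(2\ell-\delta-y)})/(1+\e^{-2s\ell})$. Therefore
\[
\|X_j-x_j\|^2\le\mu_js_j^{-3}\e^{-2s_j\ell}\le\mu_j\varepsilon^2,
\]
where we used $s_j\ge\sigma_\gamma\ge\max\{1,L/\ell\}$. By \eqref{eq:EY} and the triangle inequality, the error of $v$ is at least $2\varepsilon$. Hence $\rk(\varepsilon,\ell,\delta)\ge n-\lceil L\rceil$, and \eqref{eq:count} completes the proof.\qed

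\subsection{The case of the whole cylinder}

\begin{corollary}\label{cor:whole}
There are constants $c,C>0$, depending only on $\omega$, such that for all $\ell\ge1$ and $r\ge1$
\[
c\,r^{-3/4}\le\e^{\pi\sqrt{3r/2}}\,E_r(\ell,0)\le C\min\big\{\ell^{3/2}r^{-3/4},\ r^{-3/(4m)}\big\}.
\]
\end{corollary}

\begin{proof}
For $\delta=0$ we have $\Phi_\gamma=(2L-3\log\sigma_\gamma)_+^2/(6\pi^2)$. Let $\gamma\in\{1,m\}$ and $\beta\in\R$, and put
\[
\sigma:=\max\{r^{1/(2\gamma)},\sqrt r/\ell\}\in[1,\sqrt r],\qquad L:=\pi\sqrt{3r/2}+\tfrac32\log\sigma+\beta .
\]
For $r\ge r_0(\beta)$ we have $\sqrt r\le L\le5\sqrt r$, and so $\sigma\le\sigma_\gamma\le5\sigma$. After enlarging $r_0(\beta)$, we get
\[
\Phi_\gamma=r+\Big(\frac{4\beta}{\pi\sqrt6}+O(1)\Big)\sqrt r,
\]
where the $O(1)$ is bounded by an absolute constant. For $\gamma=1$ and $\beta$ large, Theorem~\ref{thm:rank} gives $\rk>r$, that is, $E_r(\ell,0)>\e^{-L}$. For $\gamma=m$ and $-\beta$ large it gives $E_r(\ell,0)\le\e^{-L}$. These are the asserted bounds for large $r$. For the remaining $r$, the lower bound follows from the monotonicity of $E_r$, and the upper bound from Corollary~\ref{cor:main}.
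\end{proof}

In particular, the coefficient $\pi\sqrt{3/2}$ in Theorem~\ref{thm:main} cannot be increased for any cross section. For $m=1$, the approximation in Corollary~\ref{cor:main} attains $E_r(\ell,0)$ up to a factor independent of $r$ and $\ell\ge1$.

\begin{remark}
The coefficient is already optimal for a single right-hand side. For $\gamma=1$ and $\delta=0$, the function $f^{(r)}$ which realises the lower bound in Corollary~\ref{cor:whole} does not depend on $\ell\ge1$. By \eqref{eq:exp}, the squared best rank-$r$ error for a given $f$ is
\[
\inf_{\dim W\le r}\ \sum_if_i^2\min_{p\in W}\|\varphi_{\lambda_i}-p\|_{\lambda_i,0}^2 ,
\]
which is monotone in each $f_i^2$. Define $f\in L^2(\omega)$ by $f_i^2:=\sum_rr^{-2}(f_i^{(r)})^2$. Its best rank-$r$ error is at least $c\,r^{-7/4}\e^{-\pi\sqrt{3r/2}}$ for all $r\ge1$ and $\ell\ge1$.
\end{remark}

\subsection{The case of an interior subdomain}

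\begin{corollary}\label{cor:int}
Let $\omega$ have gap exponent $\gamma$ and fix $\delta>0$. There is a constant $C=C(\omega,\gamma,\delta)$ such that for all $\ell>\delta$ and $0<\varepsilon\le1/\e$
\[
\frac{2L}{\pi^2}\log^+\frac{\min\{\ell,L^{1-1/\gamma}\}}\delta-CL\le\rk(\varepsilon,\ell,\delta)\le\frac{2L}{\pi^2}\log^+\frac{\min\{\ell,L^{1-1/m}\}}\delta+CL .
\]
\end{corollary}

\begin{proof}
Replacing $(2L-3\log s)_+$ by $2L$ changes $\Phi_\gamma$ by at most $(\log^+(L/\delta))^2\le CL$. It remains to note that $L/(\delta\sigma_\gamma)=\min\{\ell,L^{1-1/\gamma}\}/\delta$, and to argue in the same way for $\Phi_m$.
\end{proof}

If $m=1$, or if $\ell$ is bounded, the best interior error therefore decays exponentially in $r$. For a rectangular cross section this fails to be uniform in the length. Indeed, Lemma~\ref{lem:gap} allows $\gamma=3/2$, and we obtain
\[
\frac2{3\pi^2}L\log L-CL\le\sup_{\ell>\delta}\rk(\varepsilon,\ell,\delta)\le\frac1{\pi^2}L\log L+CL .
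\]

\section{Conclusion}

For right-hand sides $1\otimes f$ with $f\in L^2(\omega)$, the one-term approximation of \cite{CHSV} extends to a sequence of tensor approximations which converges on the whole cylinder. The convergence is uniform in the length, the exponential accuracy in the interior is retained, and only problems on the cross section have to be solved. In the worst case over $f$, no tensor approximation has a larger coefficient of $\sqrt r$ in the exponent. This applies in particular to alternating least squares and to exponential sums.

For $m\ge2$ and unbounded $\ell$, the two bounds in Theorem~\ref{thm:rank} may differ by $O(L\log L)$. On the whole cylinder this affects only the power of $r$ in Corollary~\ref{cor:whole}. In the interior it affects the leading term. We have not closed this gap, which involves the spacing of the distinct eigenvalues of $\omega$. We have also assumed that the problems on the cross section are solved exactly, and we have not optimised the absolute constants in the choice of the nodes. Both points would need attention in an implementation.

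\end{document}
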